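\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,braket,booktabs}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Exp}{\mathbb E}
\newcommand{\A}{\mathsf A}
\newcommand{\B}{\mathsf B}
\newcommand{\M}{\mathsf M}
\newcommand{\R}{\mathsf R}
\newcommand{\Env}{\mathsf E}
\newcommand{\Mh}{\widehat{\mathsf M}}
\newcommand{\N}{\mathcal N}
\newcommand{\D}{\mathcal D}
\newcommand{\id}{\operatorname{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}{\overline{\varepsilon}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{Quantum communication: the exact order of the random coding error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every finite-dimensional quantum channel and every source, we determine within a factor of $16$ the average entanglement-generation error of Haar-random subspace codes under optimal decoding. The answer is a squared Bures norm with a closed form. For product sources over a memoryless channel, it gives the exponent and the exact polynomial prefactor of this error at all positive rates below the coherent information. Under an explicit noncommutativity condition, Cheng's Petz--R\'enyi coding bound improves by a factor of order $n^{-1/(2\alpha)}$ for $\alpha\in(1/2,1)$, and $n^{-1/2}$ for $\alpha=1/2$. For phase-noise channels with quantum side information that meet this condition, the resulting order is optimal among all codes above the critical rate.
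\end{abstract}

\maketitle

\section{Introduction}

In entanglement generation, Alice sends part of a pure state through a noisy channel, and Bob tries to turn his output into one half of a maximally entangled state. By the Lloyd--Shor--Devetak theorem \cite{Lloyd,Shor,Devetak}, the error can be made to vanish at any rate below the coherent information $I(\R\rangle\B)_\rho=H(\B)_\rho-H(\R\B)_\rho$. Here $\rho_{\R\B}$ is the channel output of a pure source $\phi_{\R\A}$. Codes obtained from a random subspace of the reference $\R$ suffice \cite{HHWY}. This paper asks how large their error actually is.

Two methods give quantitative upper bounds. Using decoupling, Berta, Cheng, and Yao \cite{BCY} obtained an error exponent in terms of the Petz--R\'enyi coherent information $I_\alpha$. Using state discrimination, Cheng \cite[Theorem~3.1]{Cheng} showed that the average infidelity $\avg(d)$ at Schmidt rank $d$ obeys
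\begin{equation}
 \avg(d)\le c_\alpha\,e^{-s(I_\alpha(\R\rangle\B)_\rho-\ln d)},
 \qquad s=\frac{1-\alpha}{\alpha}\in(0,1],\quad c_\alpha=s^s(1-s)^{1-s},
 \label{eq:cheng}
\end{equation}
with further corrections depending on $|\R|$. Binary-testing bounds appear in \cite{Cheng,CW}, and Grootveld and Wilde \cite{GW} sharpened their evaluation at fixed error.

For classical channels, the analogue of \eqref{eq:cheng} has the right exponent for the average code \cite{Gallager}, but misses a power of the blocklength. That power depends on whether the channel is singular \cite{AW,SMG}. Polynomial prefactors have been obtained in quantum converse bounds for classical messages \cite{CHT,CHDH,Renes} and in quantum hypothesis testing \cite{CL}. For decoupling by partial trace, ensemble converses are known at the level of exponents, in relative entropy \cite{BCY} and in trace distance \cite{CGLQ}. We are not aware of an earlier determination of the order of the random coding error for quantum communication over general channels.

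Our main result replaces \eqref{eq:cheng} by a two-sided estimate. Let $\Env$ be the environment, and let $\|\cdot\|_\Omega$ be the Bures norm \eqref{eq:bures}. For every finite-dimensional channel, every source, and $2\le d\le|\R|$, the error under optimal decoding satisfies
\begin{equation}
 \frac{K(d)}{16}\le\avg(d)\le K(d),\qquad
 K(d)=\Bigl\|\rho_{\R\Env}-\frac{I_\R}{|\R|}\otimes\rho_\Env\Bigr\|^2_{\frac12\rho_{\R\Env}+\frac1dI_\R\otimes\rho_\Env}.
 \label{eq:intro-main}
\end{equation}
There is no smoothing parameter or additive remainder, so the estimate is informative however small the error is. One matrix diagonalization evaluates it.

We then evaluate \eqref{eq:intro-main} for $n$ copies of a source. Suppose that $\rho_{\R\Env}$ does not commute with $I_\R\otimes\rho_\Env$. For each $\alpha\in(1/2,1)$, we obtain
\begin{equation}
 \avg_n(d)\le C\,n^{-\frac1{2\alpha}}\,e^{-s(nI_\alpha(\R\rangle\B)_\rho-\ln d)},
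 \label{eq:intro-prefactor}
\end{equation}
with $C$ independent of $n$ and $d$. At a fixed positive rate for which $\alpha$ is the optimal order, the reverse inequality holds with another constant. Theorem~\ref{thm:order} also settles the endpoint $\alpha=1/2$ and the commuting case. The gain over \eqref{eq:cheng} is thus polynomial in $n$, and no larger gain is possible for this ensemble. For phase-noise channels with quantum side information, Theorem~\ref{thm:all} shows that no other code does better in the regime where \eqref{eq:intro-prefactor} is tight.

The closest technique is the use of the Bures norm in one-shot privacy amplification and decoupling by Regula and Tomamichel \cite{RT}; see also \cite{RC}. Quadratic bounds for decoupling in purified distance are given in \cite{Chi}. The new feature in \eqref{eq:intro-main} is that the correlated state $\rho_{\R\Env}$ enters the weight of the norm. This is modeled on the classical comparison between Hellinger distance and triangular discrimination \cite{Topsoe}. With this weight, two Haar moments prove the upper bound and three prove the lower bound.

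Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:oneshot} proves the one-shot theorem, and Section~\ref{sec:product} treats product sources. Section~\ref{sec:conclusions} lists what remains open. Appendix~\ref{app} contains the moment calculations.

\section{Entanglement generation and the Bures norm}\label{sec:prelim}

Hilbert spaces are finite dimensional, logarithms are natural, and $\|\cdot\|_p$ is the Schatten norm. We often omit identity factors. For positive semidefinite operators, put $F(X,Y)=\|\sqrt X\sqrt Y\|_1$.

Let $\Phi_{\M\Mh}$ be the maximally entangled state of Schmidt rank $d=|\M|=|\Mh|$. A code for $\N_{\A\to\B}$ consists of a pure state $\psi_{\M\A}$ and a channel $\D_{\B\to\Mh}$. Its error is
\[
 \eps(\psi,\D)=1-\Tr\bigl[\Phi_{\M\Mh}\,(\id\otimes\D\circ\N)(\psi)\bigr].
\]
We write $\eps^\star(d)$ for the least error of any code. The following form of the duality between recovery and decoupling is stated in \cite[Theorem~2.1]{Cheng}.

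\begin{theorem}[K\"onig, Renner, and Schaffner \cite{KRS}]\label{thm:duality}
Let $\theta_{\M\B\Env}$ be the image of $\psi_{\M\A}$ under a Stinespring isometry of $\N$. Then
\[
 \min_\D\eps(\psi,\D)=1-\max_{\omega_\Env}F^2\Bigl(\theta_{\M\Env},\frac{I_\M}d\otimes\omega_\Env\Bigr),
\]
where $\omega_\Env$ ranges over states.
\end{theorem}

For $\Omega=\sum_i\omega_i\ket i\bra i>0$ and Hermitian $X$, the Bures norm is the Hilbert norm given by
\begin{equation}
 \|X\|_\Omega^2=\sum_{i,j}\frac{2|\bra iX\ket j|^2}{\omega_i+\omega_j}
 =\max_{T=T^\dagger}\bigl\{2\Tr[XT]-\Tr[\Omega T^2]\bigr\}
 =\max_{T=T^\dagger\ne0}\frac{(\Tr[XT])^2}{\Tr[\Omega T^2]}.
 \label{eq:bures}
\end{equation}
The equalities follow by completing the square in each matrix entry and rescaling $T$. The norm decreases when $\Omega$ increases. Both maxima are attained at $T=2\int_0^\infty e^{-t\Omega}Xe^{-t\Omega}\,\mathrm dt$, which is positive semidefinite if $X$ is.

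For $X\ge0$ and $Y>0$, we have
\begin{equation}
 \Tr X+\Tr Y-2F(X,Y)\le\|X-Y\|^2_{X+Y}.
 \label{eq:lecam}
\end{equation}
Indeed, in a suitable orthonormal basis the diagonal entries $x_i,y_i$ satisfy $F(X,Y)=\sum_i\sqrt{x_iy_i}$ \cite{FC}. The left side is then $\sum_i(\sqrt{x_i}-\sqrt{y_i})^2\le\sum_i(x_i-y_i)^2/(x_i+y_i)$. The last sum is the maximum in \eqref{eq:bures} over diagonal $T$.

\section{Two-sided error analysis of one-shot entanglement generation}\label{sec:oneshot}

Let $\phi_{\R\A}$ be a pure source with pure channel output $\rho_{\R\B\Env}$. Restrict $\Env$ to the support of $\rho_\Env$, and abbreviate
\[
 r=|\R|,\qquad \rho=\rho_{\R\Env},\qquad \sigma=I_\R\otimes\rho_\Env,\qquad
 \Delta=\rho-\frac\sigma r,\qquad \Omega_t=\frac\rho2+\frac\sigma t,\qquad K(t)=\|\Delta\|^2_{\Omega_t}.
\]
We assume $2\le d\le r$. The reference need not be minimal, so larger targets are covered by enlarging it.

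Let $V:\M\to\R$ be an isometry, and let $\Exp$ denote the Haar average over $V$. The random subspace code of \cite{HHWY,Cheng} draws $V$ with density $p(V)$ and prepares $\psi^V$, where
\[
 p(V)=\frac rd\Tr[V^\dagger\phi_\R V],\qquad \ket{\psi^V}\propto V^\dagger\ket\phi_{\R\A}.
\]
Its average error under optimal decoding is $\avg(d)=\Exp[p(V)\min_\D\eps(\psi^V,\D)]$.

Throughout, $s\in(0,1]$ and $\alpha=1/(1+s)$. Define the Petz--R\'enyi coherent information and a measured conditional R\'enyi entropy by
\begin{align}
 e^{-sI_\alpha(\R\rangle\B)_\rho}&=\Tr\bigl[(\Tr_\R\rho_{\R\B}^\alpha)^{1+s}\bigr]
 =\Tr\bigl[(\sigma^{\frac{\alpha-1}2}\rho\,\sigma^{\frac{\alpha-1}2})^{1+s}\bigr],
 \label{eq:petz}\\
 e^{-sH^{\mathbb M}_{1+s}(\R|\Env)_\rho}&=\max_{\{\ket i\}}\sum_i\bra i\rho\ket i^{1+s}\bra i\sigma\ket i^{-s},\notag
\end{align}
where the maximum is over orthonormal bases. The second equality in \eqref{eq:petz} is the duality of \cite{TBH}. Data processing for the sandwiched R\'enyi divergence gives $H^{\mathbb M}_{1+s}(\R|\Env)_\rho\ge I_\alpha(\R\rangle\B)_\rho$.

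\begin{theorem}[Two-sided random coding bound]\label{thm:main}
For every channel, every source, and $2\le d\le r$,
\begin{equation}
 \frac1{16}K(d)\le\avg(d)\le K(b)\le K(d),\qquad b=\frac{r(dr-1)}{r^2-1}\le d.
 \label{eq:main}
\end{equation}
Moreover, for every $s\in(0,1]$,
\begin{equation}
 \avg(d)\le\|\rho\|^2_{\Omega_d}\le2^{1-s}c_\alpha\,e^{-s(H^{\mathbb M}_{1+s}(\R|\Env)_\rho-\ln d)}.
 \label{eq:measured}
\end{equation}
\end{theorem}

\begin{remark}
At $\alpha=1/2$, the strongest form of \cite[Theorem~3.1]{Cheng} reads $\avg(d)\le b(e^{-I_{1/2}}-1/r)$. It follows from \eqref{eq:main}, because $K(b)\le b\|\Delta\|_\sigma^2=b(\|\rho\|_\sigma^2-1/r)$ and $\|\rho\|^2_\sigma\le e^{-I_{1/2}}$ by the arithmetic--geometric mean inequality. For $\alpha>1/2$, the entropy in \eqref{eq:measured} is at least that in \eqref{eq:cheng}, but the coefficient is worse by the factor $2^{1-s}<2$. So \eqref{eq:cheng} can still be the smaller bound in individual cases.
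\end{remark}

\subsection{The encoding ensemble and its moments}

For an operator $X$ on $\R\Env$ and a $V$-dependent operator $S$ on $\M\Env$, set
\[
 \Gamma(X)=\frac rdV^\dagger XV,\qquad \Gamma^*(S)=\frac rd\Exp[VSV^\dagger],\qquad
 \mathcal E(S)=\frac{I_\M}d\otimes\Tr_\M S.
\]
Then $\Exp\Tr[\Gamma(X)S]=\Tr[X\Gamma^*(S)]$. The map $\Gamma^*$ is completely positive, and it is unital because $\Exp[VV^\dagger]=(d/r)I_\R$. If $\theta^V$ is the channel output of $\psi^V$, then
\[
 \Theta:=\Gamma(\rho)=p(V)\,\theta^V_{\M\Env},\qquad
 \Sigma:=\Gamma(\sigma/r)=\frac{I_\M}d\otimes\rho_\Env.
\]
The remaining facts we need about the ensemble are proved in Appendix~\ref{app:haar}.

\begin{lemma}\label{lem:haar}
Let $T$ be Hermitian on $\R\Env$ with $\Tr_\R T=0$, and put $L=\Gamma(T)-\mathcal E(\Gamma(T))$. Then
\begin{align}
 \Gamma^*(\Gamma(T))&=\frac bd\,T,\label{eq:m1}\\
 \Exp\Tr[\Theta L]&=\frac{1-d^{-2}}{1-r^{-2}}\Tr[\rho T],\label{eq:m2}\\
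 \Exp\Tr\bigl[\Theta\bigl(L^2+\mathcal E(L^2)\bigr)\bigr]&\le\frac32\Tr[\rho T^2]+\frac4d\Tr[\sigma T^2].\label{eq:m3}
\end{align}
\end{lemma}

We split a general Hermitian operator on $\R\Env$ as $T=T_0+I_\R\otimes\bar T$, with $\bar T=\frac1r\Tr_\R T$. Since $\Tr_\R T_0=\Tr_\R\Delta=0$,
\begin{equation}
 \Tr[\Delta T]=\Tr[\Delta T_0]=\Tr[\rho T_0],\qquad
 \Tr[\sigma T^2]=\Tr[\sigma T_0^2]+r\Tr[\rho_\Env\bar T^2].
 \label{eq:split}
\end{equation}

\subsection{Error analysis}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Take $\omega_\Env=\rho_\Env$ in Theorem~\ref{thm:duality}. Using $F^2\ge2F-1$ and then \eqref{eq:lecam},
\[
 \avg(d)\le\Exp\bigl[\Tr\Theta-F^2(\Theta,\Sigma)\bigr]
 \le\Exp\bigl[\Tr\Theta+\Tr\Sigma-2F(\Theta,\Sigma)\bigr]
 \le\Exp\|\Gamma(\Delta)\|^2_{\Theta+\Sigma}.
\]
Let $S$ attain the first maximum in \eqref{eq:bures} for this norm. It depends continuously on $V$, since $\Sigma>0$. Put $T=\Gamma^*(S)$. Kadison's inequality $\Gamma^*(S^2)\ge T^2$ gives
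\begin{equation}
 \avg(d)\le2\Tr[\Delta T]-\Tr[\rho T^2]-\Exp\Tr[\Sigma S^2].
 \label{eq:up1}
\end{equation}

To bound the last term, let $X=\frac dr\bar T+\frac dbT_0$ and $S'=\Gamma(X)=I_\M\otimes\bar T+\frac db\Gamma(T_0)$. By \eqref{eq:m1}, $\Gamma^*(S')=T=\Gamma^*(S)$. Also $\Sigma S'=\frac1d\Gamma(\sigma X)$. Hence
\[
 \Exp\Tr[\Sigma S'S]=\Exp\Tr[\Sigma S'^2]=\frac1d\Tr[\sigma XT]
 =\Tr[\rho_\Env\bar T^2]+\frac1b\Tr[\sigma T_0^2].
\]
Expanding $\Exp\Tr[\Sigma(S-S')^2]\ge0$ shows that $\Exp\Tr[\Sigma S^2]$ is at least this number. Insert it in \eqref{eq:up1} and use $T_0^2=(T-\bar T)^2\le2T^2+2\bar T^2$. With \eqref{eq:split}, we obtain
\[
 \avg(d)\le2\Tr[\Delta T_0]-\Tr[\Omega_bT_0^2]=2\Tr[\rho T_0]-\Tr[\Omega_bT_0^2].
\]
Since $\Omega_b\ge\Omega_d$, this proves $\avg(d)\le K(b)\le K(d)$ and $\avg(d)\le\|\rho\|^2_{\Omega_d}$.

Finally, take an eigenbasis of the optimizer for $\|\rho\|^2_{\Omega_d}$. Let $p_i,q_i$ be the diagonal entries of $\rho,\sigma$ in this basis, and put $x_i=dp_i/(2q_i)$. Optimizing the eigenvalues gives
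\[
 \|\rho\|^2_{\Omega_d}=\sum_i\frac{p_i^2}{p_i/2+q_i/d}=2\sum_ip_i\frac{x_i}{1+x_i}\le2c_\alpha\sum_ip_ix_i^s,
\]
because $\sup_{x>0}x^{1-s}/(1+x)=c_\alpha$. This proves \eqref{eq:measured}.
\end{proof}

\subsection{The ensemble converse}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix $V$ and a decoder, and let $\eps$ be the error. Apply a Stinespring isometry of the decoder to $\theta^V$. The resulting unit vector $\ket\vartheta$ has marginal $\theta^V_{\M\Env}$ and satisfies $\|(I-\Phi)\vartheta\|^2=\eps$.

For any operator $Y$ on $\M\Env$ we have $\Phi Y\Phi=\Phi\otimes\frac1d\Tr_\M Y$. Thus a Hermitian $L$ on $\M\Env$ with $\Tr_\M L=0$ satisfies $\Phi L\Phi=0$ and $\Phi L^2\Phi\le\mathcal E(L^2)$. In particular, $L=L(I-\Phi)+(I-\Phi)L\Phi$, and so
\[
 |\Tr[\theta^VL]|\le\sqrt\eps\,\bigl(\|L\vartheta\|+\|L\Phi\vartheta\|\bigr)
 \le\Bigl(2\eps\Tr\bigl[\theta^V\bigl(L^2+\mathcal E(L^2)\bigr)\bigr]\Bigr)^{1/2}.
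\]
Choose the optimal decoder for each $V$, multiply by $p(V)$, and average. By Cauchy--Schwarz,
\begin{equation}
 \bigl(\Exp\Tr[\Theta L]\bigr)^2\le2\,\avg(d)\,\Exp\Tr\bigl[\Theta\bigl(L^2+\mathcal E(L^2)\bigr)\bigr],
 \label{eq:witness}
\end{equation}
where $L$ may depend on $V$.

Given any Hermitian $T$ on $\R\Env$, take $L=\Gamma(T_0)-\mathcal E(\Gamma(T_0))$. By \eqref{eq:m2} and \eqref{eq:split}, the left side of \eqref{eq:witness} is at least $\frac9{16}(\Tr[\Delta T])^2$. By \eqref{eq:m3} and $T_0^2\le\frac32T^2+3\bar T^2$, the expectation on the right is at most
\[
 \frac94\Tr[\rho T^2]+\frac92\Tr[\rho_\Env\bar T^2]+\frac4d\Tr[\sigma T_0^2]\le\frac92\Tr[\Omega_dT^2].
\]
The last step uses \eqref{eq:split} and $r\ge d$. Therefore $(\Tr[\Delta T])^2\le16\,\avg(d)\Tr[\Omega_dT^2]$ for all $T$. By \eqref{eq:bures}, $K(d)\le16\,\avg(d)$.
\end{proof}

\subsection{Explicit decoders, optimal codes, and entanglement transmission}\label{sec:transmission}

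The pretty-good measurement has at most twice the optimal discrimination error \cite{BK}. By the correspondence between decoders and measurements in \cite[Theorem~2.1 and Appendix~B]{Cheng}, the ordinary Petz decoder therefore has average error between $K(d)/16$ and $2K(d)$. It needs no tilting parameter. The proofs also show that a unitary $2$-design suffices for the upper bounds, and a $3$-design for the lower bound.

Every preparation $\psi_{\M\A}$ is itself a source with $r=d$. Its ensemble consists of local unitary rotations of $\psi$, which all have the same optimal error. Taking the infimum over sources with $r\ge d$ thus gives
\[
 \tfrac1{16}\inf_\phi K(d)\le\eps^\star(d)\le\inf_\phi K(d).
\]

A generation code of error $\eps$ yields an entanglement-transmission code of the same dimension and error at most $2\eps$ \cite[Section~3.4]{Cheng}. Conversely, some pure component of the input of a transmission code is a generation code with no larger error. The optimal errors of the two tasks therefore have the same order.

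\section{Exact order for product sources}\label{sec:product}

Write $\avg_n(d)$ for the ensemble error of $\phi^{\otimes n}$ over $\N^{\otimes n}$, and $\eps_n^\star(d)$ for the optimal error over $\N^{\otimes n}$. The symbols $\rho,\sigma,r$ refer to one copy. Define
\begin{equation}
 g(s)=-sI_\alpha(\R\rangle\B)_\rho,\qquad E(R)=\max_{0\le s\le1}\{-g(s)-sR\}.
 \label{eq:exponent}
\end{equation}
Here $g(0)=0$ and $g'(0)=-I(\R\rangle\B)_\rho$. For $R<I(\R\rangle\B)_\rho$, any maximizer $s$ is positive and satisfies
\begin{equation}
 g'(s)=-R\quad\text{if }s<1,\qquad g'(1)\le-R\quad\text{if }s=1.
 \label{eq:stationary}
\end{equation}
In particular, $s<1$ when $R$ exceeds the critical rate $-g'(1)$.

In analogy with \cite{AW}, call the output \emph{singular} if $[\rho,\sigma]=0$, and \emph{nonsingular} otherwise. Let $\Pi,\Pi'$ be eigenprojections of $\rho_\Env$ with distinct eigenvalues $\lambda,\lambda'$, and let $P,P'$ be the corresponding eigenprojections of $\rho_{\R\B}$. The Schmidt decomposition gives $\|\Pi\rho\Pi'\|_2^2=\lambda\lambda'\Tr[(\Tr_\R P)(\Tr_\R P')]$. Singularity thus means that Bob alone can distinguish the nonzero eigenspaces of $\rho_{\R\B}$ perfectly. With a maximally entangled source, the erasure channel is singular, and a Pauli channel is nonsingular as soon as two of its nonzero probabilities differ.

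Define $\nu$ by the following table.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $0<s<1$ & $s=1$\\
\midrule
nonsingular & $(1+s)/2$ & $1/2$\\
singular & $1/2$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Below, $c,C>0$ denote constants that may depend on the single-copy output and on $s$ or $R$. We write $\asymp$ for equality up to such constants for all large $n$.

\begin{theorem}[Exact order of the random coding error]\label{thm:order}
\leavevmode
\begin{enumerate}
\item[(i)] If the output is nonsingular and $s\in(0,1]$, then for all $n\ge1$ and $2\le d\le r^n$,
\[
 \avg_n(d)\le C\,n^{-\nu}e^{-s(nI_\alpha(\R\rangle\B)_\rho-\ln d)}.
\]
\item[(ii)] Let $0<R<I(\R\rangle\B)_\rho<\ln r$, and let $s$ be a maximizer in \eqref{eq:exponent}. In both the singular and the nonsingular case,
\[
 \avg_n(\lceil e^{nR}\rceil)\asymp n^{-\nu}e^{-nE(R)}.
\]
\end{enumerate}
\end{theorem}

In the excluded case $I(\R\rangle\B)_\rho=\ln r$, we have $\Delta=0$ and the error is zero.

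\subsection{The tilted state and its spectral blocks}

Fix $s\in(0,1]$ and put
\[
 A=\sigma^{\frac{\alpha-1}2}\rho\,\sigma^{\frac{\alpha-1}2},\qquad Q=\Tr A^{1+s}=e^{g(s)},\qquad
 \tau=\frac{A^{1+s}}Q,\qquad H=\ln A,\qquad G=\alpha\ln\sigma,
\]
with $H=0$ on $\ker A$. Then $\sigma=e^{(1+s)G}$ and $\rho=e^{sG/2}Ae^{sG/2}$.

Let $(h,\gamma)$ be the outcomes of measuring first $H$ and then $G$ on $\tau$, and let $Z=h-\gamma$. Since $H$ commutes with $\tau$,
\[
 \Exp Z=\Tr[\tau(H-G)]=g'(s),\qquad \Exp Z^2=\Tr[\tau(H-G)^2].
\]
The formula for $g'(s)$ follows by differentiating $\Tr A^{1+s}$, using that $A$ has constant rank and $\partial_sA=-\frac\alpha2(GA+AG)$.

Let $\rho_n,\sigma_n,A_n,\tau_n$ be the tensor powers. Let $H_n,G_n$ be the sums of the single-copy operators, and $Z_n$ the sum of $n$ independent copies of $Z$. If $\operatorname{Var}Z>0$, the Berry--Esseen theorem gives a constant $w$ such that
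\begin{align}
 \Pr[|Z_n-x|\le1]&\le Cn^{-1/2}&&\text{for all $n$ and $x$},\label{eq:be-up}\\
 \Pr[|Z_n-x|\le w]&\ge cn^{-1/2}&&\text{for large $n$ and }|x-\Exp Z_n|\le\sqrt n.\label{eq:be-low}
\end{align}

For $j,l\in\mathbb Z$, let $P_j$ be the spectral projection of $A_n$ for $[e^j,e^{j+1})$, and $\Pi_l$ that of $G_n$ for $[l,l+1)$. Define
\[
 m_k=\sum_j\|\Pi_{j-k}\tau_n^{1/2}P_j\|_2^2,\qquad
 \mu_k=\sum_j\|\Pi_{j-k}\tau_n^{1/4}P_j\|_4^4.
\]
The sequence $(m_k)$ is the distribution of the difference of the integer parts of the two $n$-copy outcomes. This integer is within distance one of $Z_n$. Noncommutativity enters through the next estimate, proved in Appendix~\ref{app:fourth}.

\begin{lemma}\label{lem:fourth}
If the output is nonsingular, then $\operatorname{Var}Z>0$, and $\mu_k\le C/n$ for all $n$ and $k$.
\end{lemma}

Factor $\rho_n=\Psi\Psi^\dagger$ with $\Psi=e^{sG_n/2}A_n^{1/2}$. Write $\Psi=\sum_k\Psi_k$, where $\Psi_k=\sum_j\Pi_{j-k}\Psi P_j$. We have
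\[
 \Psi=Q^{n/2}e^{sG_n/2}\tau_n^{1/2}e^{-sH_n/2},\qquad
 \sigma_n^{-1/4}\Psi=Q^{n/4}e^{-(1-s)G_n/4}\tau_n^{1/4}e^{(1-s)H_n/4}.
\]
The blocks of $\Psi_k$ occupy mutually orthogonal rows and columns. On each block, $G_n$ and $H_n$ vary by at most one. Consequently, for all $n$ and $k$,
\begin{equation}
 cQ^ne^{-sk}m_k\le\|\Psi_k\|_2^2\le CQ^ne^{-sk}m_k,\qquad
 \|\sigma_n^{-1/4}\Psi_k\|_4^4\le CQ^ne^{(1-s)k}\mu_k.
 \label{eq:blocks}
\end{equation}

\subsection{Evaluation of the Bures norm}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Let $\Omega=\rho_n/2+\sigma_n/d$ and $K_n=\|\rho_n\|^2_\Omega$. Since $\|\sigma_n/r^n\|_\Omega^2\le d/r^n$, Theorem~\ref{thm:main} and the triangle inequality give
\[
 \tfrac14\bigl(\sqrt{K_n}-\sqrt{d/r^n}\bigr)\le\sqrt{\avg_n(d)}\le\sqrt{K_n}.
\]
In part (ii), $d=\lceil e^{nR}\rceil$ and $Q^nd^s\asymp e^{-nE(R)}$. Moreover, $I_\alpha(\R\rangle\B)_\rho\le I(\R\rangle\B)_\rho$ implies $E(R)\le I(\R\rangle\B)_\rho-R<\ln r-R$. Thus $d/r^n$ is exponentially smaller than $Q^nd^s$. In both parts, it remains to compare $K_n$ with $n^{-\nu}Q^nd^s$.

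\smallskip
\emph{Nonsingular upper bound, $s<1$.}
Let $T\ge0$ be the optimizer for $K_n$. For an integer $\ell$, put $\Psi'=\sum_{k\le\ell}\Psi_k$ and $\Psi''=\Psi-\Psi'$. Then
\begin{align*}
 \Tr[\rho_nT]&=\Tr[\Psi'^\dagger T\Psi']+2\operatorname{Re}\Tr[\Psi''^\dagger T\Psi]-\Tr[\Psi''^\dagger T\Psi'']\\
 &\le\|\sigma_n^{-1/4}\Psi'\|_4^2\sqrt{\Tr[\sigma_nT^2]}+2\|\Psi''\|_2\sqrt{\Tr[\rho_nT^2]}.
\end{align*}
We used $T\ge0$, Cauchy--Schwarz, and $\|\sigma_n^{1/4}T\sigma_n^{1/4}\|_2^2\le\Tr[\sigma_nT^2]$. Substitute this in $K_n=2\Tr[\rho_nT]-\Tr[\Omega T^2]$ and maximize over the two square roots:
\[
 K_n\le d\,\|\sigma_n^{-1/4}\Psi'\|_4^4+8\|\Psi''\|_2^2.
\]
For the first term, use the triangle inequality, \eqref{eq:blocks}, and Lemma~\ref{lem:fourth}. For the second, use orthogonality of the $\Psi_k$, \eqref{eq:blocks}, and \eqref{eq:be-up}. Both sums over $k$ are geometric, and we get
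\[
 K_n\le CQ^n\bigl(d\,e^{(1-s)\ell}n^{-1}+e^{-s\ell}n^{-1/2}\bigr).
\]
The choice $\ell=\lceil\ln(\sqrt n/d)\rceil$ gives $K_n\le Cn^{-(1+s)/2}Q^nd^s$.

\smallskip
\emph{Nonsingular upper bound, $s=1$.}
Write $\sigma=\sum_i\lambda_i\ket i\bra i$. Let $Y$ take the value $\ln(\lambda_i/\lambda_j)$ with probability $|\bra i\rho\ket j|^2/(Q\sqrt{\lambda_i\lambda_j})$. This variable is symmetric and, by nonsingularity, not identically zero. The sum $Y_n$ of $n$ independent copies therefore obeys \eqref{eq:be-up}, and \eqref{eq:bures} gives
\[
 K_n\le d\,\|\rho_n\|^2_{\sigma_n}=dQ^n\Exp\frac1{\cosh(Y_n/2)}\le Cn^{-1/2}Q^nd.
\]
This completes part (i). From now on, $d$ and $s$ are as in part (ii).

\smallskip
\emph{Nonsingular lower bound.}
The function $f(x,y)=x^2/(x+y)$ on $[0,\infty)^2$, with $f(0,0)=0$, is convex and homogeneous, hence subadditive. It increases in $x$ and decreases in $y$. On the range of $\Pi_l$, we have $\sigma_n/d\le y_l:=e^{(1+s)(l+1)}/d$. With $X_l=\Pi_l\rho_n\Pi_l$, the choice $T=\sum_lX_l(X_l+y_l)^{-1}$ in \eqref{eq:bures} yields
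\begin{align*}
 K_n\ge\sum_l\Tr f(X_l,y_l)&=\sum_l\Tr f(\Psi^\dagger\Pi_l\Psi,y_l)\\
 &\ge\sum_{l,j}f\bigl(\|\Pi_l\Psi P_j\|_2^2,\;y_l\Tr P_j\bigr)
 \ge\sum_kf\Bigl(\|\Psi_k\|_2^2,\;\sum_jy_{j-k}\Tr P_j\Bigr).
\end{align*}
The equality holds because the two operators have the same nonzero spectrum. The next step applies Jensen's inequality to the diagonal entries in an eigenbasis of $A_n$, followed by subadditivity. The last step is subadditivity again. Since $\sum_je^{(1+s)j}\Tr P_j\le Q^n$, \eqref{eq:blocks} gives
\begin{equation}
 K_n\ge cQ^n\sum_ke^{-sk}f(m_k,e^{-k}/d).
 \label{eq:lower}
\end{equation}

If $s<1$, then $\Exp Z_n=-nR$ by \eqref{eq:stationary}. By \eqref{eq:be-low}, some integer $k$ within $w+1$ of $\ln(\sqrt n/d)$ has $m_k\ge cn^{-1/2}$. This term alone contributes $cn^{-(1+s)/2}Q^nd^s$ to \eqref{eq:lower}.

If $s=1$, each term of the sum with $k\le-\ln d$ is at least $dm_k^2/2$. By \eqref{eq:stationary}, for large $n$ this covers all integers in $[\Exp Z_n-2\sqrt n,\Exp Z_n-\sqrt n]$. There are $O(\sqrt n)$ of them, and their total mass is bounded below by the central limit theorem. By Cauchy--Schwarz, their squared masses sum to at least $cn^{-1/2}$. Hence $K_n\ge cn^{-1/2}Q^nd$.

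\smallskip
\emph{Singular case.}
In a common eigenbasis of $\rho$ and $\sigma$, the variable $Z$ is the logarithm of the ratio of their eigenvalues. With $X=Z_n+\ln d$, formula \eqref{eq:bures} becomes
\[
 K_n=Q^nd^s\,\Exp\frac{2e^{(1-s)X}}{2+e^X}.
\]
Suppose $s<1$. Then $\operatorname{Var}Z>0$, since otherwise $g$ would be linear with slope $-I(\R\rangle\B)_\rho\ne-R$. Also $\Exp X=O(1)$, and the function under the expectation decays exponentially in both directions. By \eqref{eq:be-up} and \eqref{eq:be-low}, the expectation has order $n^{-1/2}$.

If $s=1$, then $\Exp X\le\ln2$, so $\Pr[X\le\ln2]$ is bounded below for large $n$. The expectation then has order one.
\end{proof}

\subsection{A converse for all codes}

Let $W=\sum_{a\in\mathbb Z_r}e^{2\pi\mathrm ia/r}\ket a\bra a$. Given probabilities $p_x$ and arbitrary states $\omega_x$ on a system $\mathsf S$, consider
\begin{equation}
 \N(\xi)=\sum_{x\in\mathbb Z_r}p_x\,W^x\xi W^{-x}\otimes\omega_x.
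 \label{eq:phase}
\end{equation}
Bob receives the input with a random phase error, together with quantum side information about that error. The maximally entangled source has output $\rho_{\R\B}=\sum_xp_x\Phi_x\otimes\omega_x$, where the $\Phi_x$ are orthogonal maximally entangled states. If all $p_x\omega_x$ are positive definite, singularity forces them to have the same eigenspaces for each eigenvalue. The output is then nonsingular unless they are all equal.

The optimal exponent at high rates is known for a class of generalized dephasing channels \cite{BCY}, and qubit dephasing reduces to a classical coding problem \cite{TBR}. For \eqref{eq:phase}, the testing argument used for sphere packing in \cite{CHT,CHDH} matches Theorem~\ref{thm:order} up to a constant.

\begin{theorem}[Exact order of the optimal error]\label{thm:all}
Consider the channel \eqref{eq:phase} with the maximally entangled source, and suppose its output is nonsingular. Let $\max\{0,-g'(1)\}<R<I(\R\rangle\B)_\rho$, and let $s$ be a maximizer in \eqref{eq:exponent}. Then
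\[
 \eps_n^\star(\lceil e^{nR}\rceil)\asymp n^{-(1+s)/2}e^{-nE(R)}.
\]
The same holds for entanglement transmission.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:order} and Section~\ref{sec:transmission}, only the lower bound for generation needs proof. Take any $n$-use code $(\psi,\D)$ with $d=\lceil e^{nR}\rceil$ and error $\eps$. Its test $T=(\id\otimes\D^*)(\Phi)$ satisfies $0\le T\le I$ and $\Tr_\M T=I/d$.

For $x\in\mathbb Z_r^n$, with product notation, define operators on $\mathsf S^n$ by
\[
 \Lambda_x=\bra\psi W^{-x}TW^x\ket\psi,\qquad 0\le\Lambda_x\le I.
\]
Let $\bar\psi$ be the diagonal part of $\psi_{\A^n}$. Summing over $x$ dephases $\A^n$, so $\sum_xW^x\psi W^{-x}\le r^nI_\M\otimes\bar\psi$. Hence $\sum_x\Lambda_x\le(r^n/d)I$. The operator $T'=\sum_x\Phi_x\otimes\Lambda_x$ therefore satisfies
\[
 0\le T'\le I,\qquad \Tr[\rho_{\R\B}^{\otimes n}T']=1-\eps,\qquad \Tr_{\R^n}T'\le I/d.
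\]

We next express the law of $(h,\gamma)$ on Bob's side. The vector $\ket\zeta=\rho_\Env^{(\alpha-1)/2}\ket\rho_{\R\B\Env}$ has marginals
\[
 \zeta_{\R\Env}=A,\qquad \zeta_\B=\Tr_\R\rho_{\R\B}^\alpha,\qquad \zeta_\Env=\rho_\Env^\alpha,\qquad \zeta_{\R\B}=\rho_{\R\B}^\alpha.
\]
Let $P^{\mathsf X}_t$ be the eigenprojection of $\zeta_{\mathsf X}$ for the eigenvalue $e^t$. Evaluating $\bra\zeta P_h^\B P_\gamma^\Env\ket\zeta$ with each of the two Schmidt decompositions gives $e^h\Tr[P_h^{\R\Env}P_\gamma^\Env]=e^\gamma\Tr[P_\gamma^{\R\B}P_h^\B]$. Therefore
\[
 \Pr[h,\gamma]=Q^{-1}e^{sh+\gamma}\Tr[P_\gamma^{\R\B}P_h^\B].
\]

For positive semidefinite operators with spectral decompositions $X=\sum_ix_iE_i$ and $Y=\sum_jy_jE_j'$, the Nussbaum--Szko\l a inequality \cite{NS} states that
\[
 \Tr[X(I-T')]+\Tr[YT']\ge\frac12\sum_{i,j}\min\{x_i,y_j\}\Tr[E_iE_j'].
\]
Apply it to $X=\rho_{\R\B}^{\otimes n}$ and $Y=e^{-(1+s)\ell}(I_\R\otimes\zeta_\B^{1+s})^{\otimes n}$, for real $\ell$. Since $\Tr\zeta_\B^{1+s}=Q$, we obtain
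\[
 \eps\ge Q^ne^{-s\ell}\Bigl(\frac12\Exp\min\{e^{-s(Z_n-\ell)},e^{Z_n-\ell}\}-\frac{e^{-\ell}}d\Bigr).
\]
Here $s<1$, so $\Exp Z_n=-nR$. By \eqref{eq:be-low}, there is $c_0>0$ such that the first term in parentheses is at least $c_0n^{-1/2}$ whenever $n$ is large and $|\ell+nR|\le\sqrt n$. Taking $e^\ell=2\sqrt n/(c_0d)$ gives $\eps\ge cn^{-(1+s)/2}Q^nd^s$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

A single Bures norm describes the error of random subspace codes up to a universal constant. For product sources, it shows that the exponent of \cite{BCY,Cheng} is exact for this ensemble at every positive rate below the coherent information, unless the error vanishes. It also supplies the polynomial factor that those bounds omit. The ordinary Petz decoder attains the same order.

Outside Theorem~\ref{thm:all}, our asymptotic lower bounds concern the ensemble only. Correlated sources can do better, and so can expurgated codes at low rates \cite{Barg,MF}. Finding the reliability function of a general channel amounts to evaluating $\inf_\phi K(d)$ over block sources, which we leave open. We also do not know whether the factor $2^{1-s}$ in \eqref{eq:measured} can be removed.

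\appendix
\section{Auxiliary lemmas}\label{app}

\subsection{Haar moments}\label{app:haar}

\begin{proof}[Proof of Lemma~\ref{lem:haar}]
Let $P=VV^\dagger$ and $C_k=(r/d)^k\Exp[P^{\otimes k}]$. This operator commutes with collective unitaries and with the permutation operators $U_\pi$. By Schur--Weyl duality and the hook-content formula, it acts on the component of a Young diagram as the scalar $(r/d)^k\prod\frac{d+t}{r+t}$, where $t$ runs over the contents of the boxes. For $k=2$, this gives
\[
 C_2=x_2I+y_2U_{(12)},\qquad x_2=\frac bd,\qquad y_2=\frac{r(r-d)}{d(r^2-1)}.
\]
Hence $\Gamma^*(\Gamma(T))=(r/d)^2\Exp[PTP]=x_2T+y_2I_\R\otimes\Tr_\R T$, which proves \eqref{eq:m1}. Put $J=\Gamma(T)$. The same identity for $C_2$ gives $\Exp\Tr[\Theta J]=x_2\Tr[\rho T]$ and $\Exp\Tr[\Theta\,\mathcal E(J)]=(y_2/d)\Tr[\rho T]$. Their difference is \eqref{eq:m2}.

For $k=3$, the three scalars are
\[
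 w_\pm=\frac{r^2(d\pm1)(d\pm2)}{d^2(r\pm1)(r\pm2)},\qquad w_0=\frac{r^2(d^2-1)}{d^2(r^2-1)}\le1,
\]
where we set $w_-=1$ if $r=d=2$. They satisfy
\[
 (1-\tfrac1d)(1-\tfrac2d)\le w_-\le w_0\le w_+\le(1+\tfrac1d)(1+\tfrac2d).
\]
Expand $C_3$ in permutations. The coefficients of each $3$-cycle, each transposition, and the identity are, respectively,
\[
 z=\frac{w_+-2w_0+w_-}6,\qquad y=\frac{w_+-w_-}6,\qquad x=w_0+z.
\]
Thus $|z|\le y\le1/d$, and both $x$ and $x-2z$ are at most $1+1/d$.

For $\pi\in S_3$, define
\begin{align*}
 a(\pi)&=\Tr[U_\pi\,\rho_{\R_1\Env}T_{\R_2\Env}T_{\R_3\Env}],\\
 \tilde a(\pi)&=\Exp\Tr[U_\pi\,\Theta_{\M_1\Env}J_{\M_2\Env}J_{\M_3\Env}]
 =\Tr[U_\pi C_3\,\rho_{\R_1\Env}T_{\R_2\Env}T_{\R_3\Env}].
\end{align*}
Since $\Tr_\R T=0$, we have $a(\pi)=0$ whenever $\pi$ fixes $2$ or $3$. For one of the two $3$-cycles, denoted $\pi_0$, the remaining values are
\[
 a_1:=a(\pi_0)=\Tr[\rho T^2],\qquad a_2:=a((23))=\Tr[\sigma T^2],\qquad
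 a_3:=a(\pi_0^{-1})=\sum_{i,j,k}\Tr[\rho_{ij}T_{ki}T_{jk}].
\]
The subscripts denote blocks in a basis of $\R$. Factor $\rho_{ij}=B_iB_j^\dagger$. By Cauchy--Schwarz,
\[
 |a_3|=\Bigl|\sum_{i,j,k}\Tr[(T_{ik}B_j)^\dagger T_{jk}B_i]\Bigr|\le\sum_{i,j,k}\|T_{ik}B_j\|_2^2=a_2.
\]
Finally, $L^2+\mathcal E(L^2)=J^2+\mathcal E(J^2)-J\mathcal E(J)-\mathcal E(J)J$. The left side of \eqref{eq:m3} therefore equals
\begin{align*}
 \tilde a(\pi_0)+\frac{\tilde a((23))-\tilde a((12))-\tilde a((13))}d
 &=xa_1+ya_2+za_3+\frac{(x-2z)a_2-y(a_1+a_3)}d\\
 &\le\Bigl(1+\frac1d\Bigr)a_1+\Bigl(\frac3d+\frac2{d^2}\Bigr)a_2.
\end{align*}
Since $d\ge2$, this proves \eqref{eq:m3}.
\end{proof}

\subsection{The fourth-moment estimate}\label{app:fourth}

\begin{proof}[Proof of Lemma~\ref{lem:fourth}]
Define
\[
 \chi(t,u,v)=\Tr\bigl[\tau^{1/2}e^{\mathrm itH}e^{\mathrm iuG}\,\tau^{1/2}e^{-\mathrm i(t+u+v)H}e^{\mathrm ivG}\bigr].
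\]
Then $\chi(0,0,0)=1$, and $|\chi|\le1$ by Cauchy--Schwarz. Put $D=H-G-\Exp Z$. Expanding to second order and using $[H,\tau]=0$ gives
\[
 -\ln|\chi(0,u,v)|=\tfrac12\kappa_1(u^2+v^2)+\kappa_2uv+O(|u|^3+|v|^3),
\]
where $\kappa_1=\Tr[\tau D^2]=\operatorname{Var}Z$ and $\kappa_2=\Tr[\tau^{1/2}D\tau^{1/2}D]\ge0$. Moreover,
\[
 \kappa_1-\kappa_2=\tfrac12\|[\tau^{1/2},G]\|_2^2>0,
\]
because $\tau$ commutes with $G$ only if $\rho$ commutes with $\sigma$. Thus $\operatorname{Var}Z>0$, and the quadratic form is positive definite.

By continuity, there is $\delta\in(0,1]$ such that $-\ln|\chi|$ is uniformly strongly convex in $(u,v)$ on $[-\delta,\delta]^3$. It is also nonnegative. For each $t$, it is therefore at least $c\|(u,v)-z_t\|^2$, where $z_t$ is its minimizer on $[-\delta,\delta]^2$. Integrating gives
\begin{equation}
 \int_{[-\delta,\delta]^3}|\chi|^n\le\frac Cn.
 \label{eq:chi}
\end{equation}

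Choose a function $\varphi(x)=\int\eta(t)e^{\mathrm itx}\,\mathrm dt$, with $\eta$ smooth and supported in $[-\delta,\delta]$, such that $\varphi\ge0$ everywhere and $\varphi\ge1$ on $[-1,1]$. A multiple of the squared modulus of the Fourier transform of a smooth probability density on $[-\delta/2,\delta/2]$ has these properties. For $x\in[j,j+1)$,
\[
 \tau_n^{1/2}P_j\le\tau_n^{1/2}\varphi(H_n-x),\qquad \Pi_{j-k}\le\varphi(G_n+k-x).
\]
The function $\Tr[(XY)^2]$ is increasing in each of $X,Y\ge0$. Hence
\[
 \mu_k=\sum_j\Tr\bigl[(\tau_n^{1/2}P_j\Pi_{j-k})^2\bigr]
 \le\int_{\mathbb R}\Tr\Bigl[\bigl(\tau_n^{1/2}\varphi(H_n-x)\,\varphi(G_n+k-x)\bigr)^2\Bigr]\mathrm dx.
\]
Insert the Fourier representation of the four factors $\varphi$. The integral over $x$ forces their frequencies to sum to zero, and the trace factorizes over the $n$ copies. The right side therefore equals
\[
 2\pi\int_{[-\delta,\delta]^3}\eta(t)\eta(u)\eta(v)\eta(-t-u-v)\,e^{\mathrm ik(u+v)}\chi(t,u,v)^n\,\mathrm dt\,\mathrm du\,\mathrm dv.
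\]
By \eqref{eq:chi}, this is at most $C/n$, uniformly in $k$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Lloyd} S. Lloyd, Capacity of the noisy quantum channel, Phys. Rev. A 55 (1997).
\bibitem{Shor} P. W. Shor, The quantum channel capacity and coherent information, MSRI lecture (2002).
\bibitem{Devetak} I. Devetak, The private classical capacity and quantum capacity of a quantum channel, IEEE Trans. Inf. Theory 51 (2005).
\bibitem{HHWY} P. Hayden, M. Horodecki, A. Winter, and J. Yard, A decoupling approach to the quantum capacity, Open Syst. Inf. Dyn. 15 (2008).
\bibitem{BCY} M. Berta, H.-C. Cheng, and Y. Yao, Tight any-shot quantum decoupling, arXiv:2602.17430.
\bibitem{Cheng} H.-C. Cheng, Quantum communication: a discrimination approach, arXiv:2610.40358.
\bibitem{CW} M. Can and M. M. Wilde, One-shot entanglement generation and distillation via Petz recovery and binary hypothesis testing, arXiv:2610.31501.
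\bibitem{GW} A. Grootveld and M. M. Wilde, Attaining the limits of quantum hypothesis testing: Optimal errors up to constant factors, arXiv:2612.22836.
\bibitem{Gallager} R. G. Gallager, The random coding bound is tight for the average code, IEEE Trans. Inf. Theory 19 (1973).
\bibitem{AW} Y. Altu\u g and A. B. Wagner, Refinement of the random coding bound, IEEE Trans. Inf. Theory 60 (2014).
\bibitem{SMG} J. Scarlett, A. Martinez, and A. Guill\'en i F\`abregas, Mismatched decoding: Error exponents, second-order rates and saddlepoint approximations, IEEE Trans. Inf. Theory 60 (2014).
\bibitem{CHT} H.-C. Cheng, M.-H. Hsieh, and M. Tomamichel, Quantum sphere-packing bounds with polynomial prefactors, arXiv:1704.05703.
\bibitem{CHDH} H.-C. Cheng, E. P. Hanson, N. Datta, and M.-H. Hsieh, Non-asymptotic classical data compression with quantum side information, arXiv:1803.07505.
\bibitem{Renes} J. M. Renes, Achievable error exponents of data compression with quantum side information and communication over symmetric classical-quantum channels, arXiv:2207.08899.
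\bibitem{CL} H.-C. Cheng and P.-C. Liu, Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics, arXiv:2606.06246.
\bibitem{CGLQ} H.-C. Cheng, L. Gao, S.-B. Li, and H. Qiu, Exponential analysis for trace-distance errors in quantum information theory, arXiv:2611.34468.
\bibitem{RT} B. Regula and M. Tomamichel, Rethinking quantum smooth entropies: Tight one-shot analysis of quantum privacy amplification, arXiv:2603.04493.
\bibitem{RC} B. Regula and H.-C. Cheng, Sharp one-shot bounds and optimal exponents of universal randomness extraction, arXiv:2611.33270.
\bibitem{Chi} Exact $\chi^2$ identities for quantum decoupling and convex splitting, arXiv:2612.23159.
\bibitem{Topsoe} F. Tops\o e, Some inequalities for information divergence and related measures of discrimination, IEEE Trans. Inf. Theory 46 (2000).
\bibitem{KRS} R. K\"onig, R. Renner, and C. Schaffner, The operational meaning of min- and max-entropy, IEEE Trans. Inf. Theory 55 (2009).
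\bibitem{FC} C. A. Fuchs and C. M. Caves, Mathematical techniques for quantum communication theory, Open Syst. Inf. Dyn. 3 (1995).
\bibitem{TBH} M. Tomamichel, M. Berta, and M. Hayashi, Relating different quantum generalizations of the conditional R\'enyi entropy, J. Math. Phys. 55 (2014).
\bibitem{BK} H. Barnum and E. Knill, Reversing quantum dynamics with near-optimal quantum and classical fidelity, J. Math. Phys. 43 (2002).
\bibitem{TBR} M. Tomamichel, M. Berta, and J. M. Renes, Quantum coding with finite resources, Nat. Commun. 7 (2016).
\bibitem{NS} M. Nussbaum and A. Szko\l a, The Chernoff lower bound for symmetric quantum hypothesis testing, Ann. Statist. 37 (2009).
\bibitem{Barg} A. Barg, A low-rate bound on the reliability of a quantum discrete memoryless channel, arXiv:quant-ph/0203077.
\bibitem{MF} H. Mao and K. Fang, Reliability of quantum communication over erasure channels, arXiv:2611.24054.
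\end{thebibliography}

\end{document}
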